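\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pr}{Problem}
\newtheorem{as}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{\bf A Short Proof of the Duality Theorem for Retirement and
Consumption-Portfolio Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jeon and Koo (2021),
which solves the retirement, consumption and portfolio problem for general
felicity functions before and after retirement. One chain of inequalities
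maximizes the Lagrangian over consumption and the retirement time together. As
a function of the multiplier, the Lagrangian of the maximizing plan is a
tangent line to the dual value function, and its slope gives the budget
identity. The proof needs no variational inequality, verification theorem,
transversality condition or generalized It\^o formula. We keep the original
assumptions and correct two slips in the original formulation.
\end{abstract}

\noindent{\bf JEL Classification Codes}: C61, D15, G11, J26

\medskip
\noindent{\em Keywords}: Consumption, Duality, Green Function, Optimal
Stopping, Portfolio, Retirement

\section{Introduction}

In this paper we revisit the problem of a worker who consumes, invests, and
may leave her job for good at a time of her choice. The right to choose that
time changes how much she saves and how much risk she bears, as \citet{CS},
\citet{FP}, \citet{DL} and \citet{YK} have shown for particular preferences.
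\citet{JK} solve the infinite-horizon problem for a general pair of felicity
functions, one for each side of retirement. Their main result is Theorem 4.1,
both there and here. It says that the value function is conjugate to a dual
value function $J$, that the agent retires when the marginal value of wealth
falls to an explicit threshold, and that her wealth and portfolio are given by
the first two derivatives of the dual value function.

Their proof, however, is long, because it contains two verification arguments.
The first solves a variational inequality by smooth pasting, proves growth and
transversality estimates for the solution, and invokes a verification theorem
whose proof is referred to \citet{KMZ}. The second shows that the candidate
policy costs $-J'$. It uses a change of measure, Krylov's It\^o formula, and
further growth and transversality estimates. The portfolio is then produced by
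a replication theorem and identified by comparing two wealth equations.

Our aim is to prove the theorem with neither verification. (i) Cut off the
marginal benefit of work below the retirement threshold. The present value of
the remaining flow is nonnegative everywhere and zero below the threshold.
This fact alone maximizes the Lagrangian, and it expresses $J$ as a single
integral which is continuously differentiable. (ii) The Lagrangian of a fixed
plan is affine in the multiplier, so a maximizing plan gives a tangent line to
$J$. The cost of the plan and the strict convexity of $J$ can be read from
that line. After these two steps the portfolio comes from the ordinary It\^o
formula, and no stochastic integral has to be estimated. Apart from that
formula and the convergence theorems of integration, the proof uses only a
Gaussian integral and the strong Markov property of Brownian motion.

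Both steps have precedents. Writing the value of a stopping problem as an
integral against a Green kernel goes back to \citet{Sal}; see \citet{CCMS} for
verification in this form. The sign comparison in Lemma \ref{lem:threshold} is
the one used by \citet[proof of Theorem 3.3 in the arXiv version]{CM}.
\citet{KW} connect differentiability of the dual value function with existence
of an optimal policy. \citet[Lemma 3.7]{HJ} apply the tangent argument to the
labor component of a finite-horizon job-switching problem. They still
differentiate the consumption component under the expectation, and they verify
optimality through variational inequalities and the It\^o--Krylov formula. We
hold consumption fixed as well, which makes that differentiation unnecessary.
\citet{GPS} treat retirement with power utility and borrowing constraints by
verifying the solution after retirement first and then solving a free boundary
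problem. Neither of these recent papers covers the theorem of \citet{JK}, and
the only earlier proof of it that we know is the original one. From that proof
we keep the Lagrangian, the threshold equation, and the short calculations in
Proposition \ref{pro:budget}, Lemma \ref{lem:green}(c) and
\eqref{eq:psi-prime}. Our contribution is the reduction of the whole theorem
to steps (i) and (ii). No result of the papers just cited is assumed.

Section \ref{sec:model} recalls the model. Section \ref{sec:optimization}
carries out step (i), and Section \ref{sec:policies} carries out step (ii) and
proves the theorem. Section \ref{sec:example} works out an example, and
Section \ref{sec:conclusion} concludes. The appendices contain two supplements
on which the proof does not depend.

\section{Model}\label{sec:model}

Let $B$ be a standard Brownian motion and $\mathcal F$ its augmented
filtration. The agent trades a bond with interest rate $r>0$ and a stock with
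$dS_t/S_t=\mu\,dt+\sigma\,dB_t$, and she discounts utility at rate $\rho>0$.
The Sharpe ratio $\theta=(\mu-r)/\sigma$ is nonzero.\footnote{This is implicit
in \citet{JK}, whose assumptions refer to the two roots of $q$.} The
polynomial
\[
q(n)=\frac{\theta^2}{2}n^2+\Big(\rho-r-\frac{\theta^2}{2}\Big)n-\rho
\]
has $q(0)=-\rho<0$ and $q(1)=-r<0$, so its roots satisfy $n_2<0$ and $n_1>1$.

A felicity function $u$ on $(0,\infty)$ belongs to the class $\Sigma$ if:
\begin{itemize}
\item[(i)] $u$ is $C^1$, strictly increasing and strictly concave, with
$u'(\infty)=0$;
\item[(ii)] $\int_0^1\eta^{-n_2}I_u(\eta)\,d\eta<\infty$, where $I_u$ is the
inverse of $u'$, extended by $0$ on $[u'(0),\infty)$.
\end{itemize}
Here $u(0)$ and $u'(0)$ denote limits from the right, which may be infinite.
The agent has felicity $u_B$ before retirement and $u_A$ after it. We write
$I_B=I_{u_B}$ and $I_A=I_{u_A}$.

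\begin{as}\label{as:utility}
$u_B,u_A\in\Sigma$, and $u_B(I_B(y))<u_A(I_A(y))$ for every $y>0$.
\end{as}

The retirement time $\tau$ is chosen from the set $\mathcal S$ of
$\mathcal F$-stopping times with values in $[0,\infty]$. \citet{JK} give the
range as $(0,\infty)$. This is the first of the two slips: their optimal time
is $0$ for a rich agent and can be infinite with positive probability.
Appendix \ref{app:finite} shows that both conventions give the same value
functions. Given $\tau$, we record the agent's status by
\[
i(t)=B\quad\text{for }t<\tau,\qquad i(t)=A\quad\text{for }t\ge\tau .
\]

Until $\tau$ the agent earns a wage $\e>0$. If she consumes at rate $c_t\ge0$
and holds the amount $\pi_t$ in the stock, her wealth obeys
\begin{equation}\label{eq:wealth}
dX_t=\big[rX_t+(\mu-r)\pi_t+\e\one_{\{t<\tau\}}-c_t\big]dt+\sigma\pi_t\,dB_t,
\qquad X_0=x .
\end{equation}
The admissible class $\mathcal A(x)$ consists of the triples $(c,\pi,\tau)$
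such that $\tau\in\mathcal S$, the processes $c$ and $\pi$ are progressively
measurable, and almost surely, for all $t$, we have
$\int_0^t(c_s+\pi_s^2)\,ds<\infty$ and
\begin{equation}\label{eq:limit}
X_t\ge-\frac{\e}{r}\one_{\{t<\tau\}} .
\end{equation}

\begin{pr}\label{pr:primal}
For $x>-\e/r$, find
\[
V(x)=\sup_{(c,\pi,\tau)\in\mathcal A(x)}U(c,\tau),\qquad
U(c,\tau)=\E\int_0^\infty e^{-\rho t}u_{i(t)}(c_t)\,dt .
\]
\end{pr}

The proof of Proposition \ref{pro:lagrangian} will show that $U(c,\tau)$ is
well defined in $[-\infty,\infty)$.

\section{Optimization}\label{sec:optimization}

We use the martingale method of \citet{KLS} and \citet{CH}. For $y>0$ put
\[
\xi_t=e^{-(r+\theta^2/2)t-\theta B_t},\qquad \Y^y_t=ye^{\rho t}\xi_t .
\]
Then $d\Y^y_t=(\rho-r)\Y^y_t\,dt-\theta\Y^y_t\,dB_t$ and
$\E\int_0^\infty\xi_t\,dt=1/r$. A {\em plan} is a pair $(c,\tau)$ in which
$\tau\in\mathcal S$ and $c\ge0$ is progressively measurable with
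$\E\int_0^\infty\xi_tc_t\,dt<\infty$. Its {\em cost} is
\[
C(c,\tau)=\E\int_0^\infty\xi_t\big(c_t-\e\one_{\{t<\tau\}}\big)dt .
\]
We need only the easy direction of the static budget constraint.

\begin{pro}\label{pro:budget}
If $(c,\pi,\tau)\in\mathcal A(x)$, then $(c,\tau)$ is a plan and
$C(c,\tau)\le x$.
\end{pro}

\begin{proof}
By \eqref{eq:wealth}, \eqref{eq:limit} and the product rule,
\begin{equation}\label{eq:N}
N_t=\xi_t\Big(X_t+\frac{\e}{r}\Big)
+\int_0^t\xi_s\big(c_s+\e\one_{\{s\ge\tau\}}\big)ds
\end{equation}
is a nonnegative local martingale, so $\E N_t\le x+\e/r$ by Fatou's lemma.
Drop the first term of $N_t$, let $t\to\infty$, and subtract
$\E\int_0^\infty\xi_s\e\,ds=\e/r$.
\end{proof}

\subsection{The class $\Sigma$ and present values}

Let $u\in\Sigma$. The function $I_u$ is continuous and nonincreasing, with
$I_u(0+)=\infty$ and $I_u(\infty)=0$. For $c\ge0$ and $y>0$, strict concavity
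gives
\begin{equation}\label{eq:fenchel}
u(c)-yc\le\tilde u(y):=u(I_u(y))-yI_u(y),
\quad\text{with equality if and only if }c=I_u(y).
\end{equation}
It follows that $(z-y)I_u(z)\le\tilde u(y)-\tilde u(z)\le(z-y)I_u(y)$ for
$y<z$. Hence $\tilde u'=-I_u$.

Let $\mathcal K$ be the space of locally bounded functions $f$ on $(0,\infty)$
which have finitely many discontinuities and satisfy
\[
\int_0^1\nu^{-n_2-1}|f(\nu)|\,d\nu+\int_1^\infty\nu^{-n_1-1}|f(\nu)|\,d\nu
<\infty .
\]
Define
\[
\Xi_f(y)=\E\int_0^\infty e^{-\rho t}f(\Y^y_t)\,dt,\qquad
\kappa=\frac{2}{\theta^2(n_1-n_2)},\qquad
\mathbb L=\frac{\theta^2}{2}y^2\frac{d^2}{dy^2}+(\rho-r)y\frac{d}{dy}-\rho .
\]
The next lemma is standard, and we include its proof.

\begin{lem}\label{lem:green}
Let $f\in\mathcal K$ and $u\in\Sigma$.
\begin{itemize}
\item[(a)] The integral defining $\Xi_f$ converges absolutely, and
\begin{equation}\label{eq:green}
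\Xi_f(y)=\kappa y^{n_1}\int_y^\infty\nu^{-n_1-1}f(\nu)\,d\nu
+\kappa y^{n_2}\int_0^y\nu^{-n_2-1}f(\nu)\,d\nu .
\end{equation}
\item[(b)] $\Xi_f$ is $C^1$. If $f$ is $C^1$, then $\Xi_f$ is $C^3$ and
$\mathbb L\Xi_f+f=0$.
\item[(c)] The functions $\nu$, $\nu I_u(\nu)$ and $\tilde u(\nu)$ belong to
$\mathcal K$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Put $m=\rho-r-\theta^2/2$ and $\Delta=(m^2+2\rho\theta^2)^{1/2}$, so that
$n_{1,2}=(-m\pm\Delta)/\theta^2$ and $\kappa=1/\Delta$. The density $p_t$ of
$\log(\Y^y_t/y)$ is normal with mean $mt$ and variance $\theta^2t$. The
classical integral
$\int_0^\infty t^{-1/2}e^{-\alpha t-\beta/t}dt
=\sqrt{\pi/\alpha}\,e^{-2\sqrt{\alpha\beta}}$,
with $\alpha=\Delta^2/(2\theta^2)$ and $\beta=a^2/(2\theta^2)$, gives
\[
\int_0^\infty e^{-\rho t}p_t(a)\,dt=\kappa e^{(ma-\Delta|a|)/\theta^2}
=\kappa\min\{e^{-n_1a},e^{-n_2a}\}.
\]
Integrate first $|f(ye^a)|$ and then $f(ye^a)$ against this function, and set
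$\nu=ye^a$.

(b) Call the two terms in \eqref{eq:green} $F_1$ and $F_2$. Both are
continuous. Wherever $f$ is continuous, $yF_1'=n_1F_1-\kappa f$ and
$yF_2'=n_2F_2+\kappa f$, so $y\Xi_f'=n_1F_1+n_2F_2$. The right side is
continuous everywhere, and therefore $\Xi_f$ is $C^1$. If $f$ is $C^1$, so is
\[
y(y\Xi_f')'=n_1^2F_1+n_2^2F_2-2f/\theta^2 .
\]
Since $\mathbb L=q(y\frac{d}{dy})$, we obtain
$\mathbb L\Xi_f=q(n_1)F_1+q(n_2)F_2-f=-f$.

(c) At infinity all three functions are $O(\nu)$, and $n_1>1$. Near $0$,
bounded functions cause no difficulty because $n_2<0$, and $\nu I_u(\nu)$ is
covered by the definition of $\Sigma$. Finally,
$\tilde u(\nu)=\tilde u(1)+\int_\nu^1I_u(\eta)\,d\eta$, and
\[
\int_0^1\nu^{-n_2-1}\int_\nu^1I_u(\eta)\,d\eta\,d\nu
=\frac1{|n_2|}\int_0^1\eta^{-n_2}I_u(\eta)\,d\eta<\infty .\qedhere
\]
\end{proof}

\subsection{Dual formulation}

The marginal benefit of work, in units of utility and of the consumption good
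respectively, is
\[
h(y)=\tilde u_B(y)-\tilde u_A(y)+\e y,\qquad \Psi(y)=h(y)/y .
\]
By Lemma \ref{lem:green}(c), $h\in\mathcal K$. The dual value function of a
retired agent is $J_A=\Xi_{\tilde u_A}$.

\begin{pr}\label{pr:dual}
For $y>0$, find the dual value function
\[
J(y)=J_A(y)+\sup_{\tau\in\mathcal S}\E\int_0^\tau e^{-\rho t}h(\Y^y_t)\,dt .
\]
\end{pr}

Since $h'=\e+I_A-I_B$ tends to $\e$ at infinity, $\Psi(\infty)=\e$. Assumption
\ref{as:utility} gives
\begin{equation}\label{eq:psi-prime}
y^2\Psi'(y)=yh'(y)-h(y)=u_A(I_A(y))-u_B(I_B(y))>0 .
\end{equation}
The second assumption of \citet{JK}, in force from now on, concerns the other
endpoint.

\begin{as}\label{as:psi}
$\Psi(0+)<0$, where the value $-\infty$ is allowed.
\end{as}

Thus $h$ is negative on an interval $(0,\bar z)$ and positive on
$(\bar z,\infty)$.

\begin{lem}\label{lem:threshold}
Exactly one $z_R>0$ satisfies
\begin{equation}\label{eq:threshold}
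\int_{z_R}^\infty\nu^{-n_1-1}h(\nu)\,d\nu=0,
\end{equation}
and $z_R<\bar z$. The function $h_R=h\one_{(z_R,\infty)}$ satisfies
\begin{equation}\label{eq:three}
h\le h_R,\qquad \Xi_{h_R}=0\ \text{ on }(0,z_R],\qquad
\Xi_{h_R}>0\ \text{ on }(z_R,\infty).
\end{equation}
\end{lem}

\begin{proof}
The function
\[
z\mapsto z^{n_1-1}\int_z^\infty\nu^{-n_1-1}h(\nu)\,d\nu
=\int_1^\infty s^{-n_1}\Psi(zs)\,ds
\]
is continuous, strictly increasing, and positive at $\bar z$. By monotone
convergence its limit at $0$ is $\Psi(0+)/(n_1-1)<0$. So it has exactly one
zero $z_R$, and $z_R<\bar z$. In particular $h\le h_R$.

Fix $y$ and let $w(\nu)=\min\{1,\nu/y\}^{n_1-n_2}$. By \eqref{eq:green} and
then \eqref{eq:threshold},
\[
\frac{\Xi_{h_R}(y)}{\kappa y^{n_1}}
=\int_{z_R}^\infty w(\nu)\,\nu^{-n_1-1}h(\nu)\,d\nu
=\int_{z_R}^\infty\big[w(\nu)-w(\bar z)\big]\nu^{-n_1-1}h(\nu)\,d\nu .
\]
The last integrand is nonnegative, because $w$ is nondecreasing and $h(\nu)$
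has the sign of $\nu-\bar z$. If $y\le z_R$, it vanishes, since then $w=1$ on
$[z_R,\infty)$. If $y>z_R$, it is positive for $z_R<\nu<\min\{y,\bar z\}$.
\end{proof}

For $y>0$ define, with $\inf\emptyset=\infty$,
\[
\tau^y=\inf\{t\ge0:\Y^y_t\le z_R\},\qquad
c^y_t=I_B(\Y^y_t)\one_{\{t<\tau^y\}}+I_A(\Y^y_t)\one_{\{t\ge\tau^y\}} .
\]
The pair $(c^y,\tau^y)$ is a plan, because Lemma \ref{lem:green} gives
\begin{equation}\label{eq:dominant}
\E\int_0^\infty\xi_t\,(I_A+I_B)(\Y^y_t)\,dt
=\frac1y\,\E\int_0^\infty e^{-\rho t}\,\Y^y_t\,(I_A+I_B)(\Y^y_t)\,dt<\infty .
\end{equation}
We show that this plan maximizes the Lagrangian.

\begin{pro}\label{pro:lagrangian}
We have $J=J_A+\Xi_{h_R}$. For every $y>0$ and every plan $(c,\tau)$,
\begin{equation}\label{eq:lagrangian}
U(c,\tau)-yC(c,\tau)\le J(y).
\end{equation}
Equality holds for $(c^y,\tau^y)$. The inequality is strict unless
$c_t=I_{i(t)}(\Y^y_t)$ holds $dt\otimes d\mathbb P$-almost everywhere.
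\end{pro}

\begin{proof}
Write $\Y=\Y^y$. By \eqref{eq:fenchel} and the definition of $h$,
\[
u_{i(t)}(c_t)-\Y_t\big(c_t-\e\one_{\{t<\tau\}}\big)
\le\tilde u_A(\Y_t)+h(\Y_t)\one_{\{t<\tau\}},
\]
with equality exactly when $c_t=I_{i(t)}(\Y_t)$. All terms other than
$u_{i(t)}(c_t)$ are integrable for $e^{-\rho t}dt\otimes d\mathbb P$. Hence
$U(c,\tau)$ is well defined in $[-\infty,\infty)$, and
\begin{equation}\label{eq:chain}
\begin{aligned}
U(c,\tau)-yC(c,\tau)-J_A(y)
&\le\E\int_0^\tau e^{-\rho t}h(\Y_t)\,dt
 \le\E\int_0^\tau e^{-\rho t}h_R(\Y_t)\,dt\\
&=\Xi_{h_R}(y)
 -\E\big[e^{-\rho\tau}\Xi_{h_R}(\Y_\tau)\one_{\{\tau<\infty\}}\big]
 \le\Xi_{h_R}(y).
\end{aligned}
\end{equation}
The equality is the strong Markov property, and the last two inequalities come
from \eqref{eq:three}. For $(c^y,\tau^y)$ all three inequalities are
equalities: the first by the choice of $c^y$, the second because $\Y_t>z_R$
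for $t<\tau^y$, and the third because $\Y_{\tau^y}\le z_R$ when
$\tau^y<\infty$. So the supremum in Problem \ref{pr:dual} is $\Xi_{h_R}(y)$,
and all the claims follow.
\end{proof}

The chain \eqref{eq:chain} has an economic meaning. Suppose that a retiree
were recalled to work whenever $\Y_t>z_R$. The value of this arrangement to
her is $\Xi_{h_R}$. It is never negative, so adding it gives an upper bound.
It is zero if she retires at or below the threshold, so the bound is attained.

\begin{cor}\label{cor:dual}
$J$ is $C^1$ on $(0,\infty)$. It equals $J_A$ on $(0,z_R]$ and $J_B$ on
$[z_R,\infty)$, where
\[
J_B(y)=\Xi_{\tilde u_B}(y)+\frac{\e}{r}y+Dy^{n_2},\qquad
D=-\kappa\int_0^{z_R}\nu^{-n_2-1}h(\nu)\,d\nu .
\]
\end{cor}

\begin{proof}
Since $J=\Xi_{\tilde u_A+h_R}$, Lemma \ref{lem:green}(b) shows that $J$ is
$C^1$. For $y\le z_R$ use \eqref{eq:three}. For $y\ge z_R$ write
$\tilde u_A(\nu)+h_R(\nu)=\tilde u_B(\nu)+\e\nu-h(\nu)\one_{\{\nu\le z_R\}}$
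and apply \eqref{eq:green} to the last term.
\end{proof}

\section{Optimal Policies and Human Wealth}\label{sec:policies}

It remains to find the cost of the plan $(c^y,\tau^y)$ and a portfolio that
finances it.

\begin{lem}\label{lem:tangent}
For every $y>0$ we have $C(c^y,\tau^y)=-J'(y)$. The function $-J'$ is a
strictly decreasing bijection from $(0,\infty)$ onto $(-\e/r,\infty)$.
\end{lem}

\begin{proof}
Fix $y$. By Proposition \ref{pro:lagrangian}, the affine function
\[
\ell(z)=U(c^y,\tau^y)-zC(c^y,\tau^y)
\]
satisfies $\ell\le J$ and $\ell(y)=J(y)$. Since $J$ is differentiable, $\ell$
is its tangent at $y$. This proves the first claim.

For each $t>0$ the event $\{\Y^y_t<\min(u_A'(0),u_B'(0))\}$ has positive
probability. On this event $c^y_t>0$ and $u_{i(t)}'(c^y_t)=\Y^y_t$, so
$c^y_t\ne I_{i(t)}(\Y^z_t)$ for $z\ne y$. Proposition \ref{pro:lagrangian}
then gives $\ell(z)<J(z)$ for $z\neq y$. Thus $J$ lies strictly above each
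tangent away from the point of contact, and $J'$ is strictly increasing.

Since $J'$ is continuous, only its two limits remain to be found. For
$y\le z_R$ we have $\tau^y=0$, and the cost
$\E\int_0^\infty\xi_tI_A(\Y^y_t)\,dt$ tends to $\infty$ as $y\downarrow0$ by
monotone convergence. As $y\to\infty$, we have $\tau^y\to\infty$ and
$c^y_t\to0$ on every path, while $c^y_t\le(I_A+I_B)(\Y^1_t)$ for $y\ge1$. By
\eqref{eq:dominant} and dominated convergence, the cost tends to $-\e/r$.
\end{proof}

\begin{lem}\label{lem:portfolio}
Let $y>0$, let $i(t)$ be the status determined by $\tau^y$, and put
\[
X^y_t=-J_{i(t)}'(\Y^y_t),\qquad
\pi^y_t=\frac{\theta}{\sigma}\Y^y_tJ_{i(t)}''(\Y^y_t).
\]
Then $(c^y,\pi^y,\tau^y)\in\mathcal A(-J'(y))$, and its wealth process is
$X^y$.
\end{lem}

\begin{proof}
Write $\Y=\Y^y$, $f_A(z)=\tilde u_A(z)$ and $f_B(z)=\tilde u_B(z)+\e z$. By
Lemma \ref{lem:green}(b) and $\mathbb Lz^{n_2}=0$, each of $J_A,J_B$ is $C^3$
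on all of $(0,\infty)$ and solves $\mathbb LJ_i+f_i=0$. The derivative of this
equation is
\[
\frac{\theta^2}{2}z^2J_i'''+(\rho-r)zJ_i''=rJ_i'-\theta^2zJ_i''-f_i' .
\]
It\^o's formula therefore gives, for $i\in\{A,B\}$,
\[
d\big(-J_i'(\Y_t)\big)
=\big[-rJ_i'(\Y_t)+\theta^2\Y_tJ_i''(\Y_t)+f_i'(\Y_t)\big]dt
+\theta\Y_tJ_i''(\Y_t)\,dB_t .
\]
Since $f_B'=\e-I_B$ and $f_A'=-I_A$, this is \eqref{eq:wealth} before $\tau^y$
when $i=B$, and after $\tau^y$ when $i=A$. If $0<\tau^y<\infty$, then
$\Y_{\tau^y}=z_R$, and $J_B'(z_R)=J_A'(z_R)$ by Corollary \ref{cor:dual}. So
$X^y$ does not jump, and it solves \eqref{eq:wealth} with $X^y_0=-J'(y)$.

Before retirement $X^y_t=-J'(\Y_t)>-\e/r$ by Lemma \ref{lem:tangent}. After
retirement $X^y_t\ge0$, because $\tilde u_A$ is nonincreasing and hence so is
$J_A$. This proves \eqref{eq:limit}. Finally, $c^y$ and $\pi^y$ are adapted
and have right-continuous, locally bounded paths, so they meet the
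measurability and integrability requirements.
\end{proof}

\begin{theorem}[Jeon and Koo]\label{thm:main}
Let Assumptions \ref{as:utility} and \ref{as:psi} hold, and let $x>-\e/r$.
\begin{itemize}
\item[(a)] The functions $V$ and $J$ are conjugate:
\[
V(x)=\inf_{y>0}\big(J(y)+yx\big),\qquad
J(y)=\sup_{x'>-\e/r}\big(V(x')-yx'\big)\quad(y>0).
\]
Exactly one $y^*>0$ satisfies $x=-J'(y^*)$.
\item[(b)] Let $\Y_t=y^*e^{\rho t}\xi_t$, and let $z_R$ be the root of
\eqref{eq:threshold}. The retirement time
$\tau^*=\inf\{t\ge0:\Y_t\le z_R\}$ is optimal, together with the following
consumption, portfolio and wealth:
\[
(c^*_t,\pi^*_t,X^*_t)=
\begin{cases}
\Big(I_B(\Y_t),\ \dfrac{\theta}{\sigma}\Y_tJ''(\Y_t),\ -J'(\Y_t)\Big)
&\text{for }t<\tau^*,\\[3mm]
\Big(I_A(\Y_t),\ \dfrac{\theta}{\sigma}\Y_tJ_A''(\Y_t),\ -J_A'(\Y_t)\Big)
&\text{for }t\ge\tau^*.
\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
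Lemma \ref{lem:tangent} gives the unique $y^*$. By Propositions
\ref{pro:lagrangian} and \ref{pro:budget}, for every
$(c,\pi,\tau)\in\mathcal A(x)$ and every $y>0$,
\begin{equation}\label{eq:weak}
U(c,\tau)\le J(y)+yC(c,\tau)\le J(y)+yx .
\end{equation}
The policy in (b) is $(c^{y^*},\pi^{y^*},\tau^{y^*})$. By Lemma
\ref{lem:portfolio} it belongs to $\mathcal A(x)$ and has wealth $X^*$. For
this policy and $y=y^*$, the first inequality in \eqref{eq:weak} is an
equality by Proposition \ref{pro:lagrangian}, and the second by Lemma
\ref{lem:tangent}. This proves (b) and the first identity in (a).
Consequently, for each $y>0$ we have $V(x')-yx'\le J(y)$ for all $x'>-\e/r$,
with equality at $x'=-J'(y)$. This is the second identity.
\end{proof}

\begin{rem}\label{rem:after}
\citet{JK} print $J$ in the formulas for $\pi^*_t$ and $X^*_t$ at all times.
This is the second slip. Since $J=J_A$ on $(0,z_R]$, it matters only when $\Y$
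returns above $z_R$ after retirement, but there $J_A$ is needed. Indeed, with
positive probability the agent retires and $\Y$ later exceeds any given level.
As $-J'(y)<0$ for large $y$, the process $-J'(\Y_t)$ would violate
\eqref{eq:limit}.
\end{rem}

At $y=y^*$, the first claim of Lemma \ref{lem:tangent} reads
\[
\E\int_0^\infty\xi_tc^*_t\,dt=x+\E\int_0^{\tau^*}\xi_t\e\,dt .
\]
The last term is human wealth, so tangency is the statement that consumption
exhausts financial and human wealth together. Since $-J'$ is strictly
decreasing, $\tau^*$ is also the first time at which financial wealth is at
least $x_R=-J_A'(z_R)$.

\section{Example}\label{sec:example}

Take $u_A(c)=\log c$ and $u_B(c)=\log c-l$ with $l>0$, a case of the model of
\citet{CS}. Here $I_A(y)=I_B(y)=1/y$ and $h(y)=\e y-l$, so both assumptions
hold. Equation \eqref{eq:threshold} and the identity $J_B'(z_R)=J_A'(z_R)$
give
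\[
z_R=\frac{(n_1-1)\,l}{n_1\e},\qquad D=-\frac{\e}{rn_2}z_R^{1-n_2}.
\]
The optimal wealth is
\[
X^*_t=\frac{1}{\rho\Y_t}
-\frac{\e}{r}\bigg[1-\Big(\frac{\Y_t}{z_R}\Big)^{n_2-1}\bigg]
\one_{\{t<\tau^*\}} .
\]
This is the present value of consumption less human wealth. Using $J$ after
retirement would credit a retiree with human wealth whenever $\Y_t>z_R$, which
illustrates Remark \ref{rem:after}.

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the theorem of \citet{JK} from the chain \eqref{eq:chain} and
a tangent line. The chain replaces the variational inequality and its
verification. The tangent line replaces the second verification, which
computed the cost of the optimal plan. Smooth pasting is a consequence of
Lemma \ref{lem:green}(b). Transversality conditions do not arise, because the
dual value function is handled throughout as an absolutely convergent
integral.

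The inequality in Assumption \ref{as:utility} and Assumption \ref{as:psi}
enter only through Lemma \ref{lem:threshold}. The same proof therefore covers
any $u_A,u_B\in\Sigma$ for which $h$ is negative below some point and positive
above it, provided that \eqref{eq:threshold} has a root.

\appendix

\section{Uniqueness of the Optimal Policy}\label{app:unique}

\begin{pro}\label{pro:unique}
If $(c,\pi,\tau)\in\mathcal A(x)$ is optimal, then $\tau=\tau^*$ almost surely
and $(c,\pi)=(c^*,\pi^*)$ almost everywhere.
\end{pro}

\begin{proof}
With $y=y^*$, equality holds throughout \eqref{eq:weak} and \eqref{eq:chain}.
Equality in the last step of \eqref{eq:chain} forces $\Y_\tau\le z_R$ on
$\{\tau<\infty\}$, so $\tau\ge\tau^*$. Equality in the second step means that
$\Y$ spends no time in $(0,z_R]$ before $\tau$. On $\{\tau^*<\infty\}$,
however, $\Y$ spends positive time there in every interval
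$(\tau^*,\tau^*+\delta)$, because a Brownian motion with drift falls below its
starting point immediately. Hence $\tau=\tau^*$, and the first step gives
$c=c^*$.

Let $Z=\int_0^\infty\xi_t(c^*_t+\e\one_{\{t\ge\tau^*\}})\,dt$. The process $N$
in \eqref{eq:N} is a nonnegative supermartingale whose limit is at least $Z$,
so $N_t\ge\E[Z\mid\mathcal F_t]$. Also $\E N_t\le x+\e/r=\E Z$. Thus
$N_t=\E[Z\mid\mathcal F_t]$. This determines $X$, and then \eqref{eq:wealth}
determines $\pi$.
\end{proof}

\section{Retirement Times in $(0,\infty)$}\label{app:finite}

\begin{pro}
The functions $J$ and $V$ do not change if $\tau$ is required to take values
in $(0,\infty)$.
\end{pro}

\begin{proof}
Fix $y>0$ and put $x'=-J'(y)$. Let $\tau_n=\min\{n,\max\{\tau^y,1/n\}\}$. Let
$c^n_t$ be $I_B(\Y^y_t)$ before $\tau_n$ and $I_A(\Y^y_t)$ from then on. The
times $\tau_n$ and $\tau^y$ give the same status for $1/n\le t<n$. By Lemma
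\ref{lem:green} and dominated convergence, the $\tau_n$ approach the supremum
in Problem \ref{pr:dual}, which proves the claim for $J$. For the same reason
$U(c^n,\tau_n)\to V(x')$ and $C_n:=C(c^n,\tau_n)\to x'$.

Let $x>x'$, and take $n$ so large that $C_n\le x$. Put
$a_s=c^n_s-\e\one_{\{s<\tau_n\}}$ and
\[
X_t=\frac1{\xi_t}\E\Big[\int_t^\infty\xi_sa_s\,ds\,\Big|\,\mathcal F_t\Big]
+(x-C_n)e^{rt}.
\]
This process satisfies \eqref{eq:limit} for $\tau_n$. Moreover
$\xi_tX_t+\int_0^t\xi_sa_s\,ds$ is a martingale of the Brownian filtration
starting at $x$. By the martingale representation theorem it equals
$x+\int_0^t\varphi_s\,dB_s$ for a progressively measurable $\varphi$ with
locally square integrable paths. Then $X$ solves \eqref{eq:wealth} with
$\pi=(\varphi/\xi+\theta X)/\sigma$, so $(c^n,\pi,\tau_n)\in\mathcal A(x)$.
The restricted value at $x$ therefore lies between $V(x')$ and $V(x)$. By
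Theorem \ref{thm:main}(a), $V$ is finite and concave, hence continuous. Let
$x'\uparrow x$.
\end{proof}

Theorem \ref{thm:main}(a) thus holds under either convention. Under the
narrower one, part (b) holds whenever $0<\tau^*<\infty$ almost surely, that
is, when $x<x_R$ and $\rho\le r+\theta^2/2$. In the remaining cases
Proposition \ref{pro:unique} shows that the narrower problem has no optimal
policy.

\end{document}
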